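# APPROXIMATION THRESHOLDS FOR BOUNDS ON RANDOM BINARY QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the largest expected optimal value of a binary quadratic program (BQP) whose objective coefficients have given marginal distributions. Natarajan, Shi and Toh showed that this bound inherits tractability and approximation guarantees from the deterministic BQP. We determine how much is inherited when the deterministic problem can be solved only for coefficient values that actually occur. Suppose that the marginals come from a fixed finite list of nonnegative, finitely supported, rational distributions, and that a solver returns an $\alpha$-approximate solution in every scenario. For each such list we characterize a threshold $\rho$. Every ratio below $\rho$ is achieved by a subgradient method with polynomially many solver calls. Every ratio above $\rho$ is NP-hard to achieve on some class of BQPs that has such a solver running in polynomial time. The threshold is at least $1-e^{-\alpha}$, and it is strictly less than $\alpha$ whenever some marginal is nondegenerate. For an exact solver it equals $3/4$ with fair Bernoulli marginals and $1-(1-1/k)^k$ with Bernoulli$(1/k)$ marginals. We also show that the approximation theorem of Natarajan, Shi and Toh fails for supports with gaps, and we find the sharp replacement constant for nonnegative discrete marginals.

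**Key words.** binary quadratic program, marginal distributions, hardness of approximation, list decoding

**AMS subject classifications.** 90C09, 90C15, 68Q17

## 1. Introduction.

Given a symmetric matrix $Q$ and a nonempty set $\mathcal X\subseteq\{0,1\}^n$, the binary quadratic program (BQP) is

$$\beta(Q)=\max\{x^TQx \mid x\in\mathcal X\}. \tag{1}$$

Suppose that the matrix is random and only the distribution of each entry is known. Let $\Theta$ be the set of joint distributions with these marginals. The best upper bound on the expected optimal value is

$$\phi=\sup_{\theta\in\Theta}E_\theta[\beta(\tilde Q)]. \tag{2}$$

Natarajan, Shi and Toh [13] proved two transfer results for $\phi$. Their Theorem 5 computes it in polynomial time whenever (1) is polynomially solvable and the marginals can be evaluated efficiently. Their Theorem 9 passes an approximation guarantee for (1), assumed only on the support of $\tilde Q$, to an upper bound on $\phi$.

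Call a matrix a *scenario* if each entry lies in the support of its marginal. Definition (2) involves $\beta$ only at scenarios, but both proofs use $\beta$ at convex combinations of scenarios. For interval supports this makes no difference. We show that for discrete marginals it costs a constant factor, and we determine the factor.

### 1.1. Literature Review.

The convex formulation of $\phi$ is due to Meilijson and Nadas [12]. Bertsimas, Natarajan and Teo [3] studied its complexity for linear objectives, and Natarajan, Song and Teo [14] developed the dual concave formulation. The quadratic case is treated in [13].

For more general cost functions, optimizing over distributions with given marginals can be hard even when the cost is easy to evaluate (see Agrawal et al. [1], Altschuler and Boix-Adserà [2]). Agrawal et al. also show that the independent distribution is within $1-1/e$ of the worst case for monotone submodular costs. The function $\beta$ is generally not submodular in the coefficients. Padmanabhan et al. [15] prove hardness for tail probabilities of combinatorial optimal values. We know of no earlier approximation threshold for the expectation (2) in terms of a solver for its scenarios.

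Several of our tools come from elsewhere. The constant in section 4 is the curvature bound of Conforti and Cornuéjols [4] for the greedy algorithm, combined with an approximate oracle as in Goundan and Schulz [7]. In submodular maximization that bound can be beaten by other algorithms (Sviridenko, Vondrák and Ward [17]), whereas here it is optimal. The use of list decoding to turn a hidden structure into computational hardness is due to Dobzinski and Vondrák [5]. Our algorithm is analyzed with the regret bound of Zinkevich [18].

## 2. Main Problem.

List the monomials $x_ix_j$, $i\le j$, whose coefficients are not identically zero, and index them by $e\in[m]$. Let $\tilde q_e$ be the coefficient, namely $\tilde Q_{ii}$ or $2\tilde Q_{ij}$. Let $\mathcal V\subseteq\{0,1\}^m$ be the set of vectors of monomial values of the points of $\mathcal X$. We write

$$\beta(r)=\max_{v\in\mathcal V}r^Tv,\qquad \pi(r)=\sum_{e\in[m]}E(\tilde q_e-r_e)^+ .$$

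The support of $\tilde q_e$ is $\Omega_e$, and $\Omega=\prod_e\Omega_e$ is the set of scenarios.

A *list* $\mathcal F$ is a nonempty finite set of finitely supported distributions on $[0,\infty)$, with rational values and probabilities and positive means. An *$\mathcal F$-instance* is a random BQP in which every $\tilde q_e$ has a distribution from $\mathcal F$. Let $U$ be the largest support point in $\mathcal F$.

Fix a rational $\alpha\in(0,1]$; this ratio is written $1-\alpha$ in [13]. An *$\alpha$-scenario solver* takes $r\in\Omega$ and returns a feasible solution of value at least $\alpha\beta(r)$. It is *exact* if $\alpha=1$. A *$\tau$-approximation* of $\phi$ is a number in $[\tau\phi,\phi]$. Our problem is to find the largest $\tau$ that an $\alpha$-scenario solver guarantees in polynomial time.

### 2.1. Motivation.

A scenario solver is all that simulation needs. With an exact one, sampling estimates the expected optimal value of an $\mathcal F$-instance under independence to any fixed relative accuracy, using polynomially many calls. It is natural to ask whether the same solver suffices for $\phi$.

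The question matters because scenarios can be easier than general weights. With Bernoulli coefficients, a scenario of a packing problem is an unweighted instance. Maximum square-free 2-matching in bipartite graphs is polynomially solvable (Hartvigsen [9]), while its weighted version is NP-hard (see Frank [6]). Likewise, the approximation scheme of Lee, Sviridenko and Vondrák [11] for general matroid matching is for the unweighted problem.

Theorem 9 of [13] suggests that nothing is lost. It assumes

$$\alpha\bar\beta(r)\le\beta(r)\le\bar\beta(r)\qquad\text{for all } r\in\Omega, \tag{3}$$

and concludes that $\alpha\bar\phi\le\phi\le\bar\phi$, where

$$\bar\phi=\inf_{r\in\Omega}\,[\bar\beta(r)+\pi(r)]. \tag{4}$$

This is correct when each $\Omega_e$ is an interval, so the max-cut application in [13] is unaffected. It fails for finite supports. Take $\mathcal V=\{(1,0),(0,1)\}$, let $\tilde q_1$ be uniform on $\{0,2\}$, and let $\tilde q_2=1$. With $\bar\beta=\beta$ and $\alpha=1$ we get $\phi=3/2$ but $\bar\phi=2$.

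Our contributions are as follows.

(a) For every list $\mathcal F$ and every $\alpha$, Theorem 2 identifies the approximation threshold $\rho(\mathcal F,\alpha)$. We give an algorithm below it. Above it we prove NP-hardness on a constructed class of instances, and an unconditional lower bound on solver calls.

(b) Theorem 5 gives the sharp guarantee for (4) under nonnegative discrete marginals. Theorem 6 shows that the same constant is the threshold for two-point marginals whose upper value has probability $1/k$.

(c) The threshold is strictly below $\alpha$ for every nondegenerate list (Theorem 7). With an exact solver, every finite nonnegative grid containing zero and a positive point carries marginals whose threshold is below $0.683$ (Theorem 8). With one negative coefficient, no universal constant ratio is possible unless P = NP (Corollary 9).

## 3. Reformulation of the approximation threshold.

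For $y\in[0,1]^m$, define

$$G(y)=\min_{w\in\operatorname{conv}\Omega}[w^Ty+\pi(w)]=\sum_{e}\int_{1-y_e}^1F_e^{-1}(u)\,du, \tag{5}$$

where $F_e$ is the distribution function of $\tilde q_e$. The minimum is attained at a vector of quantiles, and it is unchanged if $w$ ranges over $\mathbb R^m$. The function $G$ is separable, concave and piecewise linear, with slopes in the supports.

**Lemma 1** ([12, 13, 14]). *For finitely supported marginals of any sign,*

$$\phi=\min_{w\in\operatorname{conv}\Omega}[\beta(w)+\pi(w)]=\max_{y\in\operatorname{conv}\mathcal V}G(y).$$

Indeed, Theorem 2 of [13] gives the first expression with $w\in\mathbb R^m$. The minimax theorem turns it into the second, for either range of $w$.

A *test pair* consists of vectors $w\in\operatorname{conv}\Omega$ and $y\in[0,1]^d$, for some dimension $d$ and some choice of $d$ marginals from $\mathcal F$. Define

$$B(w,y)=\max_{t\ge0,\;r\in\Omega}\ \sum_{e\in[d]}\big[\alpha\,t r_e y_e-(tr_e-w_e)^+\big] \tag{6}$$

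and

$$\rho(\mathcal F,\alpha)=\inf\left\{\frac{B(w,y)+\pi(w)}{G(y)}\ \middle|\ (w,y)\text{ a test pair with }G(y)>0\right\}. \tag{7}$$

The quantity $B$ measures how well a multiple of a scenario can stand in for $w$. We record three facts about it.

First, the $e$th term in (6) is at most $\alpha w_ey_e$. If $0<\alpha y_e<1$, equality holds only when $tr_e=w_e$. Taking $d=1$, $w$ the largest support point and $y$ its probability shows that $\rho\le\alpha$.

Second, for fixed $r$ the sum is concave and piecewise linear in $t$, with nonpositive final slope. The maximum is therefore attained at $t=0$ or at some $t=w_e/\omega$ with $0\ne\omega\in\Omega_e$. For fixed $t$, the maximization over $r$ separates by coordinate. Thus $B$ is nonnegative, continuous and computable in polynomial time.

Third, repeating every coordinate $M$ times multiplies $B$, $\pi$ and $G$ by $M$. We call this *replication*.

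We will also use the elementary inequality

$$w^Tv\ \ge\ t\,r^Tv-\sum_e(tr_e-w_e)^+\qquad\text{for } v\in[0,1]^d. \tag{8}$$

**Theorem 2.** *Fix a list $\mathcal F$ and rational numbers $\alpha,\tau\in(0,1]$. Let $\rho=\rho(\mathcal F,\alpha)$.*

*(a) If $\tau<\rho$, a deterministic algorithm computes a $\tau$-approximation of $\phi$ for every $\mathcal F$-instance, using $O(m^2)$ calls to an $\alpha$-scenario solver and polynomial additional time.*

*(b) If $\tau>\rho$, there is a class of $\mathcal F$-instances that has a polynomial time $\alpha$-scenario solver and on which computing a $\tau$-approximation of $\phi$ is NP-hard. The feasible sets are given explicitly as $\{x\in\{0,1\}^n\mid Ax=b\}$.*

*(c) If $\tau>\rho$, consider any randomized algorithm that accesses the feasible set only through an $\alpha$-scenario solver and computes a $\tau$-approximation with probability at least $2/3$. For infinitely many $m$, it needs $2^{\Omega(\sqrt m)}$ calls in the worst case.*

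*The implied constants depend on $\mathcal F$, $\alpha$ and $\tau$.*

Scaling all supports by a common factor does not change $\rho$. In the proof we therefore assume that the support points are integers.

### 3.1. A subgradient method that uses only scenarios.

Fix a rational $\rho'\in(\tau,\rho)$. The method keeps a vector $w$ for the minimization in Lemma 1 and a guess $y$ of the maximizer. The guess determines which scenario is solved in place of $w$.

**Algorithm 1.** Choose a perfect square $T$, any $w^1\in\Omega$, and $y^1=0$. For $j=1,\dots,T$:

1. Find $(t_j,r^j)$ attaining $B(w^j,y^j)$, with $t_j$ one of the values listed above.
2. Call the solver on $r^j$ to obtain $v^j\in\mathcal V$.
3. Form the convex functions
$$f_j(w)=w^Tv^j+\pi(w),\qquad g_j(y)=\alpha t_j(r^j)^Ty-\rho'G(y).$$
4. Obtain $w^{j+1}$ and $y^{j+1}$ by projected subgradient steps of size $T^{-1/2}$, for $f_j$ on $\operatorname{conv}\Omega$ and for $g_j$ on $[0,1]^m$.

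Return $G(\bar v)$, where $\bar v=T^{-1}\sum_jv^j$.

*Proof of Theorem 2(a).* Lemma 1 gives $G(\bar v)\le\phi$. Choose $y^*\in\operatorname{conv}\mathcal V$ with $G(y^*)=\phi$. The solver guarantees $(r^j)^Tv^j\ge\alpha(r^j)^Ty^*$. By (8), (6) and (7),

$$\begin{aligned}
f_j(w^j)&\ge \alpha t_j(r^j)^Ty^*-\sum_e(t_jr^j_e-w^j_e)^++\pi(w^j)\\
&=B(w^j,y^j)+\pi(w^j)+\alpha t_j(r^j)^T(y^*-y^j)\\
&\ge\rho'G(y^j)+\alpha t_j(r^j)^T(y^*-y^j)\\
&=\rho'\phi+g_j(y^*)-g_j(y^j).
\end{aligned}\tag{9}$$

Consider a convex domain of diameter $D$ and convex losses whose chosen subgradients have norm at most $L$. With step size $T^{-1/2}$, the total loss of the projected subgradient iterates exceeds that of any fixed point by at most $\sqrt T(D^2+L^2)/2$ [18].

We use slopes of linear pieces as subgradients. Since $t_j\le U$, their components are bounded in absolute value by $1$ for $f_j$ and by $U^2$ for $g_j$. Both regrets are thus at most $mU^4\sqrt T$. Summing (9) and using (5),

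$$T\,G(\bar v)=\min_{w\in\operatorname{conv}\Omega}\sum_jf_j(w)\ \ge\ T\rho'\phi-2mU^4\sqrt T.$$

If $\mathcal V=\{0\}$, the output is exact. Otherwise $\phi$ is at least the smallest mean in $\mathcal F$, so some $T=O(m^2)$ gives $G(\bar v)\ge\tau\phi$. All iterates have a common denominator of size $O(T)$, so the arithmetic takes polynomial time. ∎

### 3.2. Hard instances with easy scenarios.

We first turn a test pair into a knapsack problem that matches the fractional point $\alpha y$ in every scenario.

**Lemma 3.** *For a test pair $(w,y)$, let*

$$\mathcal K=\{v\in\{0,1\}^d\mid w^Tv\le B(w,y)+U\}.$$

*Then $\max_{v\in\mathcal K}r^Tv\ge\alpha r^Ty$ for every $r\in\Omega$. For the instance $\mathcal V=\mathcal K$ with $\bar\beta=\beta/\alpha$,*

$$\phi\le B(w,y)+U+\pi(w),\qquad \bar\phi\ge G(y).$$

*Proof.* Write $B=B(w,y)$. By linear programming duality,

$$\max\{r^Tv\mid v\in[0,1]^d,\ w^Tv\le B\}=\inf_{\lambda>0}\Big[\lambda B+\sum_e(r_e-\lambda w_e)^+\Big].$$

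Taking $t=1/\lambda$ in (6) shows that the right side is at least $\alpha r^Ty$. An optimal vertex on the left has at most one fractional coordinate. Rounding it up gives a point of $\mathcal K$ and does not lower the objective.

The bound on $\phi$ follows from Lemma 1. Finally, $\bar\beta(r)+\pi(r)\ge r^Ty+\pi(r)\ge G(y)$ for every scenario $r$. ∎

Next we need binary solutions that behave like $y$ in a given scenario unless they can be recovered from that scenario. We use a Reed–Solomon code concatenated with a Hadamard code, as in Sudan, Trevisan and Vadhan [16].

The only decoding result we import is the following consequence of the algorithm of Guruswami and Sudan [8]. Given $K$ distinct points of $\mathbb F_L^2$, one can list, in time polynomial in $K$, $L$ and $\ell$, all polynomials of degree less than $\ell$ whose graphs contain more than $2\sqrt{\ell K}$ of the points. The first coordinates of the points need not be distinct.

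**Lemma 4.** *Fix a power of two $s\ge2$ and a rational $\delta\in(0,1]$. For every $\ell\ge1$ there is a polynomial time computable map $C:\{0,1\}^\ell\to\mathbb F_s^N$, with $N=\Theta(\ell^2)$ and $N\ge1/\delta$, that has the following property. Given rational valued functions $g_1,\dots,g_N:\mathbb F_s\to[0,1]$ with averages $\bar g_i$, one can list in polynomial time all $z$ such that*

$$\sum_{i\in[N]}\big[g_i(C_i(z))-\bar g_i\big]\ge\delta N. \tag{10}$$

*Proof.* Let $L$ be the least power of $s$ exceeding $64s\ell/\delta^4$. Let $\Psi$ be the set of the $sL$ maps $\mathbb F_L\to\mathbb F_s$ that are affine over $\mathbb F_s$. Let $p_z$ be the polynomial of degree less than $\ell$ with coefficient vector $z$. Index the positions by $(a,\psi)\in\mathbb F_L\times\Psi$ and put

$$C_{a,\psi}(z)=\psi(p_z(a)).$$

Thus $N=sL^2$. For $a,\xi\in\mathbb F_L$ and $\psi$ uniform on $\Psi$, define

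$$D(a,\xi)=E_\psi\big[g_{a,\psi}(\psi(\xi))-\bar g_{a,\psi}\big],\qquad \Lambda_a=\{\xi\mid D(a,\xi)\ge\delta/2\}.$$

We bound $|\Lambda_a|$ by the leftover hash argument [10]. Suppose that $\Lambda_a$ is nonempty, and let $P_\psi(\sigma)$ be the fraction of its elements that $\psi$ maps to $\sigma$. The values $\psi(\xi)$ are uniform and pairwise independent. Hence $P_\psi(\sigma)$ has mean $1/s$ and variance at most $1/(s|\Lambda_a|)$. Averaging $D(a,\xi)$ over $\Lambda_a$ gives

$$\frac\delta2\le E_\psi\sum_{\sigma\in\mathbb F_s}\Big|P_\psi(\sigma)-\frac1s\Big|\le\sqrt{\frac{s}{|\Lambda_a|}}.$$

So the set $\{(a,\xi)\mid\xi\in\Lambda_a\}$ has $K\le4sL/\delta^2$ points.

If $z$ satisfies (10), the average of $D(a,p_z(a))$ over $a$ is at least $\delta$. Since $D\le1$, we have $p_z(a)\in\Lambda_a$ for at least $\delta L/2$ values of $a$. By the choice of $L$, this number exceeds $2\sqrt{\ell K}$. The decoding algorithm therefore finds $p_z$. We keep the candidates that satisfy (10). ∎

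*Proof of Theorem 2(b) and (c).* Choose a test pair with $B(w,y)+\pi(w)<\tau G(y)$. By continuity, we may take $w$ rational and each $y_e$ a multiple of $1/s$, for some power of two $s\ge2$. After replication, we may assume that

$$B+U+2+\pi(w)<\tau G(y),\qquad\text{where } B=B(w,y). \tag{11}$$

This pair and its dimension $d$ are now fixed. Let $\mathcal K$ be as in Lemma 3. Choose vectors $v(\sigma)\in\{0,1\}^d$, $\sigma\in\mathbb F_s$, whose average is $y$. Take $C$ and $N$ from Lemma 4 with $\delta=(dU)^{-2}$, and put $J=\lceil N/(dU)\rceil$.

*The instances.* There are $N$ blocks of $d$ coordinates, and each block has the marginals of the test pair. Let $\mathcal E$ consist of the binary vectors $(v^1,\dots,v^N)$ with $v^i\in\mathcal K$ for all but at most $J$ indices $i$. For $Z\subseteq\{0,1\}^\ell$, define

$$h(z,\sigma)=\big(v(C_i(z)+\sigma)\big)_{i\in[N]},\qquad \mathcal V_Z=\mathcal E\cup\{h(z,\sigma)\mid z\in Z,\ \sigma\in\mathbb F_s\}.$$

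*The gap.* Since $N\ge dU$, every point of $\mathcal E$ satisfies

$$\sum_iw^Tv^i\le N(B+U)+JdU\le N(B+U+2). \tag{12}$$

If $Z=\emptyset$, Lemma 1 and (11) give $\phi<\tau NG(y)$. If $z\in Z$, the average of $h(z,\sigma)$ over $\sigma$ is $(y,\dots,y)$, so $\phi\ge NG(y)$. A $\tau$-approximation of $\phi$ therefore decides whether $Z$ is empty.

*The solver.* Let $r=(r^1,\dots,r^N)$ be a scenario, and put $b_i=\max_{v\in\mathcal K}(r^i)^Tv$. Each $b_i$ is found by enumeration, since $d$ is fixed. To optimize over $\mathcal E$, use the all-ones vector in the $J$ blocks where it gains the most over $b_i$, and a knapsack optimum in the other blocks.

For each $\sigma\in\mathbb F_s$, apply Lemma 4 to the functions

$$g_i(\xi)=\frac{(r^i)^Tv(\xi+\sigma)}{dU}.$$

This produces a list of pairs $(z,\sigma)$ that has polynomial length and does not depend on $Z$. The solver returns the best among the optimum over $\mathcal E$ and the listed points $h(z,\sigma)$ with $z\in Z$.

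To prove the guarantee, we show that for every unlisted $h=h(z,\sigma)$, some point of $\mathcal E$ has value at least $\alpha r^Th$. Since (10) fails and $\delta NdU\le J$,

$$r^Th\le\sum_i(r^i)^Ty+J.$$

Let $I$ be the set of blocks in which $h$ has value greater than $b_i$. If $|I|\le J$, copy $h$ on $I$ and use knapsack optima elsewhere. This is a point of $\mathcal E$ with value at least $r^Th$.

If $|I|>J$, copy $h$ on exactly $J$ blocks of $I$ and use knapsack optima elsewhere. By integrality, each copied block gains at least $1$. By Lemma 3, the resulting value is at least

$$\sum_ib_i+J\ \ge\ \alpha\Big(\sum_i(r^i)^Ty+J\Big)\ \ge\ \alpha r^Th.$$

So we have an $\alpha$-scenario solver. It runs in polynomial time given a membership test for $Z$.

*Part (b).* Let $Z$ be the set of satisfying assignments of a 3-SAT formula in $\ell$ variables. Membership in $\mathcal V_Z$ is verified by a polynomial size NAND circuit with auxiliary inputs $(z,\sigma)$. A gate with inputs $a,a'$ and output $g$ is expressed by

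$$a+a'+2g-g'=2,$$

where $g'$ is an additional binary variable. Fixing the circuit output to $1$ gives a system $Ax=b$ whose binary solutions project onto $\mathcal V_Z$. We use a standard layout of the circuit, so that the formula can be read from the system.

Place the random coefficients on the diagonal entries belonging to the coordinates of $\mathcal V_Z$, and set all other entries to zero. The solver extends its answer to a solution of $Ax=b$ by evaluating the circuit. A $\tau$-approximation of $\phi$ decides satisfiability, which proves (b).

*Part (c).* Take $\mathcal X=\mathcal V_Z$ with a diagonal objective. Compare $Z=\emptyset$ with $Z=\{z\}$, where $z$ is uniform. Fix the random choices of an algorithm that makes at most $T$ calls. The two runs coincide unless $z$ appears in the list of some query of the run with $Z=\emptyset$. This has probability at most $T\ell^{O(1)}2^{-\ell}$.

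To distinguish the two cases with success probability $2/3$, this quantity must be at least $1/3$. Since $m=dN=\Theta(\ell^2)$, we obtain $T=2^{\Omega(\sqrt m)}$. ∎

## 4. Closed form instances of $\rho$.

For $c\in(0,1]$ and a positive integer $k$, define

$$\kappa(\alpha,c,k)=\frac1c\left[1-\Big(1-\frac{\alpha c}{k}\Big)^k\right].$$

It satisfies

$$1-e^{-\alpha}\le\frac{1-e^{-\alpha c}}{c}\le\kappa(\alpha,c,k)\le\alpha.$$

A support has *relative gaps at most $c$* if any two consecutive points $l<u$ in it satisfy $l\ge(1-c)u$. Every finite nonnegative support has this property with $c=1$.

### 4.1. The bound restricted to scenarios.

The next result replaces Theorem 9 of [13] for discrete marginals. Its constant tends to the original constant $\alpha$ as $c\to0$.

**Theorem 5.** *Assume that the marginals are nonnegative and finitely supported, with relative gaps at most $c$ and probabilities that are multiples of $1/k$. If (3) holds, then*

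$$\kappa(\alpha,c,k)\,\bar\phi\le\phi\le\bar\phi.$$

*Moreover, $\rho(\mathcal F,\alpha)\ge\kappa(\alpha,c,k)$ for every list $\mathcal F$ of such marginals.*

*Proof.* Write $\kappa=\kappa(\alpha,c,k)$. The inequality $\phi\le\bar\phi$ follows from Lemma 1.

For the other inequality, we first reduce to two-point marginals. Let $w^*$ attain the minimum in Lemma 1. Let $l_e\le w_e^*\le u_e$ be the nearest support points, with $l_e=u_e$ if $w_e^*\in\Omega_e$. Clip $\tilde q_e$ to $[l_e,u_e]$, and use primes for the clipped instance. For $r\in\prod_e[l_e,u_e]$ we have $\pi(r)=\pi'(r)+\pi(u)$. Evaluating at $w^*$ gives

$$\phi\ge\phi'+\pi(u).$$

Put $H=\bar\phi-\pi(u)$. By (3) and (4),

$$\beta(r)\ge\alpha\big(H-\pi'(r)\big)\qquad\text{for all } r\in\prod_e\{l_e,u_e\}. \tag{13}$$

With $p_e=P(\tilde q_e\ge u_e)$, formula (5) becomes

$$G'(y)=\sum_e\big[u_e\min(y_e,p_e)+l_e(y_e-p_e)^+\big].$$

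We now take $k$ greedy steps from $y^0=0$. At step $i$, set $r_e^i=u_e$ if $y^i_e<p_e$, and $r^i_e=l_e$ otherwise. Let $v^i\in\mathcal V$ be optimal for $r^i$, and put $y^{i+1}=y^i+v^i/k$. Since $y_e^i$ and $p_e$ are multiples of $1/k$,

$$G'(y^{i+1})-G'(y^i)=\beta(r^i)/k.$$

The assumption on the gaps gives

$$\pi'(r^i)=\sum_{e:\,y^i_e\ge p_e}p_e(u_e-l_e)\le c\,G'(y^i).$$

Together with (13), these yield

$$G'(y^{i+1})\ge\Big(1-\frac{\alpha c}k\Big)G'(y^i)+\frac{\alpha H}k .$$

Hence $G'(y^k)\ge\kappa H$. Since $y^k\in\operatorname{conv}\mathcal V$ and $\kappa\le1$, we conclude that $\phi\ge\kappa H+\pi(u)\ge\kappa\bar\phi$.

For the last statement, replicate any test pair $M$ times and apply this inequality to the instance of Lemma 3. We obtain

$$\kappa MG(y)\le M\big(B(w,y)+\pi(w)\big)+U.$$

Letting $M\to\infty$ gives $\rho\ge\kappa$. ∎

### 4.2. Two-point marginals.

**Theorem 6.** *Let $k\ge2$ be an integer and let $c\in(0,1]$ be rational. Let $F$ take the value $1$ with probability $1/k$ and the value $1-c$ otherwise. Then*

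$$\rho(\{F\},\alpha)=\kappa(\alpha,c,k).$$

*The constant in Theorem 5 is best possible, even for knapsack problems in which all coefficients have distribution $F$.*

*Proof.* It suffices to find a test pair whose ratio in (7) is at most $\kappa=\kappa(\alpha,c,k)$. The first claim then follows from Theorem 5, and the second from Lemma 3 and replication.

Put $a=\alpha/k$, $\gamma=1-ac$ and $\zeta_i=(1-\gamma^i)/c$. Bernoulli's inequality gives $\gamma^k\ge1-c$. Define a nondecreasing function on $[0,1/c)$ by

$$\hat w(\zeta)=\gamma^{k-1-i}\qquad\text{for }\zeta_i\le\zeta<\zeta_{i+1},\quad i\ge0.$$

The map $S(\zeta)=a+\gamma\zeta$ sends $\zeta_i$ to $\zeta_{i+1}$, so $\gamma\hat w(S(\zeta))=\hat w(\zeta)$. A change of variables gives $\int_a^{S(\zeta)}\hat w=\int_0^\zeta\hat w$, and therefore

$$\int_\zeta^{S(\zeta)}\hat w=\int_0^a\hat w=a\gamma^{k-1}=:b. \tag{14}$$

Identify the $d$ coordinates with consecutive intervals of length $1/d$ in $[0,1)$. Choose $d$ so that $\zeta_1,\dots,\zeta_k$ are multiples of $1/d$; note that $\zeta_k=\kappa\le1$. Let $w=\min(\hat w,1)$ and $y_e=1/k$ for all $e$. Then $w\in[1-c,1]^d$, and

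$$\frac{G(y)}d=\frac1k,\qquad \frac{\pi(w)}d=\frac1k\sum_{i=0}^{k-1}a\gamma^i(1-\gamma^{k-1-i})=\frac\kappa k-b.$$

It remains to prove $B(w,y)\le db$. By (8), it is enough to find, for each scenario $r$, some $v\in[0,1]^d$ with $r^Tv\ge\alpha r^Ty$ and $w^Tv\le db$. We describe $v$ by a subset of $[0,1)$, so that $v_e$ is the fraction of the $e$th interval covered. The *value* of the subset is the integral of $r$ over it, and its *cost* is the integral of $w$.

Let $\zeta$ be the measure of the low set $\{r=1-c\}$. The required value is

$$\alpha r^Ty/d=a(1-c\zeta)=S(\zeta)-\zeta.$$

If this is zero, take the empty set. Otherwise there are two cases.

*Case 1: $S(\zeta)\le1$.* Take the leftmost part of the high set $\{r=1\}$ that has measure $S(\zeta)-\zeta$. It has the required value. Since $w$ is nondecreasing and the low set has measure $\zeta$, its cost is at most $\int_\zeta^{S(\zeta)}w$. By (14), this is at most $b$.

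*Case 2: $S(\zeta)>1$.* Put $h=1-\zeta$. Then $S(\zeta)-1=a(1-c)-\gamma h>0$, so $c<1$. Take the whole high set, together with a part of the low set inside $[0,a)$ of measure

$$\lambda=a-\frac{\gamma h}{1-c}.$$

Such a part exists because $0<\lambda\le a-h$. The value is $h+(1-c)\lambda=S(\zeta)-\zeta$. The cost is at most

$$h+\gamma^{k-1}\lambda=b+h\Big(1-\frac{\gamma^k}{1-c}\Big)\le b. \qquad ∎$$

Table 1 lists some cases. By Theorem 2, each entry is approached by Algorithm 1 and cannot in general be exceeded in polynomial time unless P = NP.

**Table 1: Approximation thresholds for identical marginals**

| Distribution | Exact scenario solver | $\alpha$-scenario solver |
|---|---|---|
| Uniform on $\{1,2\}$ | $7/8$ | $\alpha-\alpha^2/8$ |
| Bernoulli$(1/2)$ | $3/4$ | $\alpha-\alpha^2/4$ |
| Bernoulli$(1/k)$ | $1-(1-1/k)^k$ | $1-(1-\alpha/k)^k$ |
| Bernoulli$(1/k)$, limit as $k\to\infty$ | $1-1/e$ | $1-e^{-\alpha}$ |

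## 5. Upper bounds on $\rho$.

### 5.1. General discrete marginals.

The loss is not special to two-point distributions.

**Theorem 7.** *If some distribution in the list $\mathcal F$ has at least two support points, then*

$$1-e^{-\alpha}\le\rho(\mathcal F,\alpha)<\alpha.$$

*Proof.* The lower bound is Theorem 5 with $c=1$.

For the upper bound, let $u$ be the largest support point of a nondegenerate $F\in\mathcal F$, and let $p\in(0,1)$ be its probability. Take $d\ge1/(\alpha p)$ coordinates with marginal $F$, and put

$$y=(p,\dots,p),\qquad w=(u-\epsilon,u,\dots,u).$$

For small $\epsilon>0$ we have $G(y)=dpu$ and $\pi(w)=p\epsilon$.

Suppose that $r$ is not a positive constant vector. When $\epsilon=0$, no multiple of $r$ equals $w$, so the maximum over $t$ in (6) is strictly below $\alpha dpu$. This maximum does not increase with $\epsilon$, and there are finitely many scenarios. It is therefore at most $\alpha dpu-\epsilon$ for all such $r$ once $\epsilon$ is small.

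If $r$ is a positive constant vector, put $\xi=tr_1$. The sum in (6) is

$$\alpha dp\,\xi-(\xi-u+\epsilon)^+-(d-1)(\xi-u)^+.$$

It is nondecreasing for $\xi\le u$ and decreasing afterwards, so its maximum is $\alpha dpu-\epsilon$. Hence

$$B(w,y)+\pi(w)\le\alpha G(y)-(1-p)\epsilon<\alpha G(y). \qquad ∎$$

### 5.2. Fine grids.

One might expect the loss to vanish when an exact solver handles all weights in $\{0,1,\dots,K\}$ for a large constant $K$. In the worst case over marginals, the threshold hardly moves from $1-1/e\approx0.632$.

**Theorem 8.** *Let $\Gamma$ be any finite set of nonnegative rationals that contains $0$ and a positive number. There is a list $\mathcal F$ of at most two distributions, each with support exactly $\Gamma$, such that $\rho(\mathcal F,1)<0.683$.*

*Proof.* Scale $\Gamma$ so that its smallest positive point is $1$, and let $U$ be its largest point. Fix a small rational $\eta>0$. For $a\in\{1,U\}$, let $F_a$ put mass $\eta$ on $a$, mass $\eta^2$ on every other positive point of $\Gamma$, and the remaining mass on $0$.

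Let $J$ be a positive integer, and choose $M$ so that the following counts are integers. The test pair has $y_e=\eta$ for all $e$, and two kinds of coordinates:

- $M/U$ coordinates have marginal $F_U$ and $w_e=U$.
- For each $j=J+1,\dots,3J$, a group of $M/j$ coordinates has marginal $F_1$ and $w_e=j/(3J)$.

Fix $t$ in (6) and put $t'=\min(t,1)$. The coordinates of the first kind contribute at most $\eta Mt'$.

Group $j$ contributes at most $\eta M/(3J)$. Its contribution is nonpositive if $j/(3J)\le(1-\eta)t$. Indeed, a term with $r_e=0$ vanishes, and for $r_e\ge1$,

$$\eta tr_e-(tr_e-w_e)^+\le w_e-(1-\eta)t.$$

So at most $3J(1-(1-\eta)t')+1$ groups contribute positively, and

$$\frac{B(w,y)}{\eta M}\le1+\eta+\frac1{3J}.$$

With $H_J=\sum_{j=J+1}^{3J}1/j$, we also have

$$\frac{\pi(w)}{\eta M}=H_J-\frac23+O(\eta),\qquad \frac{G(y)}{\eta M}\ge1+H_J,$$

where the implied constant depends only on $\Gamma$. As $\eta\to0$ and $J\to\infty$, the resulting upper bound on the ratio in (7) tends to

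$$\frac{1/3+\ln3}{1+\ln3}=0.6823\ldots \qquad ∎$$

### 5.3. A negative coefficient.

Nonnegativity is needed for a universal positive ratio.

**Corollary 9.** *For every $\tau\in(0,1]$, there is a class of BQPs with a polynomial time exact scenario solver on which computing a $\tau$-approximation of $\phi$ is NP-hard. One coefficient is a negative constant, all other nonzero coefficients have the same fixed Bernoulli distribution, and $\beta\ge0$ in every scenario.*

*Proof.* Let $k>2/\tau$ be a power of two. Take the test pair from Theorem 6 with $\alpha=c=1$ and large $d$. Then $\gamma=1-1/k$, $U=1$ and $B\le d\gamma^{k-1}/k$. Construct $\mathcal V_Z$ as in section 3.2, with $s=k$. Neither the solver nor (12) uses (11).

Add a variable with constant coefficient $-\Delta$, where

$$\Delta=Nd\gamma/k+3N\gamma^{2-k},$$

and use the feasible set $\{0\}\cup\{(v,1)\mid v\in\mathcal V_Z\}$. It is encoded by linear equations as before. The exact solver now also compares its answer with $0$.

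Suppose that $Z=\emptyset$. Use $w'=\min(1,\gamma^{2-k}w)$ in each block. By (12), every feasible point has nonpositive value for these weights together with $-\Delta$. The vector $w'$ equals $1-1/k$ on a fraction $1/k$ of the coordinates and equals $1$ elsewhere. Lemma 1 gives

$$\phi\le N\pi(w')=Nd/k^3.$$

If $Z\ne\emptyset$, then for large enough $d$,

$$\phi\ge Nd/k-\Delta=Nd/k^2-3N\gamma^{2-k}\ge Nd/(2k^2).$$

The ratio of the two bounds is $2/k<\tau$, so a $\tau$-approximation decides satisfiability. ∎

## 6. Conclusions.

The transfer results of [13] depend on access to the deterministic problem between the scenarios. For a fixed list of nonnegative discrete marginals, an $\alpha$-approximate solver for the scenarios alone yields the threshold $\rho(\mathcal F,\alpha)$. This threshold is at least $1-e^{-\alpha}$, and it is less than $\alpha$ whenever some marginal is nondegenerate. In particular, there are BQPs with fair Bernoulli coefficients for which every scenario is solvable in polynomial time and the expectation under independence is easy to estimate, yet approximating $\phi$ within $3/4+\epsilon$ is NP-hard.

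Three questions remain open. Our hard classes are built from codes, and a particular problem such as square-free 2-matching may admit a better ratio. Algorithm 1 needs a solver that returns solutions, and we have not determined the threshold when only approximate optimal values are available. Finally, we have evaluated (7) in closed form only for the two-point distributions of Theorem 6.
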